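\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\QC}{\mathrm{QC}}
\newcommand{\lin}{\operatorname{lin}}

\title{Toeplitz matrix recovery from matrix-vector products on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two matrix-vector products determine a Toeplitz matrix. How many are needed when the rows and columns are indexed by the $N$ grid points of a convex domain instead of an interval? The matrix still has only $\mathcal O(N)$ parameters, but the answer depends strongly on the shape. In the plane, we give eight explicit products that suffice on any convex domain. Triangles need six, and centrally symmetric domains need four. In three dimensions, a polytope needs $\Theta(1)$, $\Theta(N^{1/6})$, or $\Theta(N^{1/3})$ products, as happens for the cube, the square pyramid, and the tetrahedron, respectively. In every dimension, we determine the growth exponent of every lattice polytope, with and without the transpose. In particular, a bounded number of products suffices without the transpose exactly when the normal fan of the polytope is centrally symmetric.
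\end{abstract}

\section{Introduction}
Suppose that an unknown convolution operator can be excited and observed only on a finite set $\Omega\subset\Z^d$ of $N$ grid points. It is then represented by a matrix
\begin{equation}\label{eq:toep}
A_{xy}=t(x-y),\qquad x,y\in\Omega,
\end{equation}
where $t:\Omega-\Omega\to\R$ is an unknown kernel. We call $A$ a Toeplitz matrix on $\Omega$. Such matrices arise by restricting the free-space Green's function of a constant coefficient PDE, or the covariance of a stationary random field, to a domain. How many queries $g\mapsto Ag$ and $g\mapsto A^\top g$ does it take to recover $A$?

We measure the cost as Halikias and Townsend do~\cite{HT}.
\begin{definition}
The query complexity $\QC(\Omega)$ is the least total number of products with $A$ and $A^\top$ that determine every matrix of the form~\eqref{eq:toep}. If only products with $A$ are allowed, we write $\QC_1(\Omega)$.
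\end{definition}

When $\Omega$ is an interval, both numbers equal $2$, which matches the count of parameters~\cite{HT}. Halikias and Townsend ask which recovery problems require the transpose, and they list Toeplitz recovery among those that do not. One might expect the same behavior on other domains. If $\Omega$ is a fine grid on a convex body, then $t$ has at most $(\binom{2d}{d}+o(1))N$ values by the Rogers--Shephard inequality~\cite{RS}. Counting parameters therefore suggests that a constant number of queries is always enough.

We show that this is true in the plane, even for curved domains, where reading individual rows and columns is very inefficient. It is false in three or more dimensions. For polytopes, the query complexity is governed by pairs of opposite faces, and it can grow like a fractional power of the side length. The same pairs decide whether the transpose is needed. Already on a triangle, the transpose lowers the cost from at least $\sqrt N$ queries to six.

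Several existing results are related to ours. Bounds for general linear families~\cite{Amsel} scale like the square root of the number of parameters, which here is $\sqrt N$. Musco and Ramesh~\cite{MR} determine the query complexity of every fixed sparsity pattern within a factor of two. Their lower bound counts parameters inside a submatrix, and so does ours, but their upper bound does not exploit repeated entries. Further limitations of transpose-free algorithms appear in~\cite{HHT}. Toeplitz operators on convex domains have been studied in operator theory; see~\cite{CP}. For Hankel matrices $h(x+y)$ on a standard simplex, $2^d$ queries suffice. This is the linearized form of a theorem of Fr\"oberg, Ottaviani, and Shapiro on sums of squares~\cite{FOS}, and it contrasts with what we find for Toeplitz matrices on the same set. We are not aware of earlier work on $\QC(\Omega)$ for domains other than boxes.

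Section~\ref{sec:basic} treats some basic shapes. In Section~\ref{sec:plane} we recover Toeplitz matrices on convex domains in the plane, and in Section~\ref{sec:poly} we turn to polytopes of any dimension. Throughout, arithmetic is exact.

\section{Toeplitz recovery for basic shapes}\label{sec:basic}
The matrices~\eqref{eq:toep} form a linear space. A list of queries therefore determines $A$ if and only if $t=0$ is the only kernel for which all outputs vanish, and one then finds $t$ by solving a linear system. This condition says that some minor, which is a polynomial in the query vectors, is nonzero. Hence every upper bound below is also attained, with probability $1$, by Gaussian queries, as Otto observed for general linear families~\cite{Otto}.

Adaptivity and randomness do not lower the query complexity. Indeed, let $t$ be a standard Gaussian vector. After too few queries, its conditional distribution is Gaussian on an affine space of positive dimension, so any algorithm fails with probability $1$.

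Most of our lower bounds come from counting parameters locally.
\begin{lemma}\label{lem:count}
Let $S\subseteq\Omega-\Omega$. Let $I$ and $J$ be the sets of rows and columns that contain an entry $t(z)$ with $z\in S$. If $m$ products with $A$ and $m'$ products with $A^\top$ determine $A$, then $m|I|+m'|J|\geq|S|$.
\end{lemma}
\begin{proof}
If $t$ is supported on $S$, then $Ag$ is supported on $I$ and $A^\top g$ on $J$. We thus have $m|I|+m'|J|$ linear equations for $|S|$ unknowns.
\end{proof}

Let $e_y$ be the canonical unit vector at $y\in\Omega$. We call it a point source. The product $Ae_y$ reveals $t$ on $\Omega-y$, and $A^\top e_y$ reveals $t$ on $y-\Omega$.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
Domain & $\QC$ & $\QC_1$\\ \hline
box in $\R^d$ & $2^d$ & $2^d$\\
any convex planar domain & $\leq8$ & can be unbounded\\
centrally symmetric planar & $4$ & $4$\\
triangle & $6$ & $n^{1+o(1)}$\\
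octahedron & $\Theta(1)$ & $\Theta(1)$\\
triangular prism & $\Theta(1)$ & $n^{1+o(1)}$\\
square pyramid & $\Theta(\sqrt n)$ & $n^{2+o(1)}$\\
tetrahedron & $\Theta(n)$ & $n^{2+o(1)}$\\
simplex in $\R^d$ & $n^{\lfloor(d-1)/2\rfloor+o(1)}$ & $n^{d-1+o(1)}$\\ \hline
\end{tabular}
\caption{Query complexity of Toeplitz matrices on various domains. A polytope is dilated by a large integer $n$, so that $N\asymp n^d$. In the third row, the grid is symmetric as well.}
\label{tab}
\end{table}

\subsection{Boxes}
If $\Omega=\{0,\dots,n\}^d$, then the $2^d$ columns at the corners contain every value of $t$. Since $|\Omega-\Omega|/N\to2^d$, Lemma~\ref{lem:count} gives $\QC(\Omega)=\QC_1(\Omega)=2^d$ for large $n$.

\subsection{Triangles}
Let $\Omega=\{x\in\Z_{\geq0}^2:x_1+x_2\leq n\}$. The hexagon $\Omega-\Omega$ is the union of the six triangles $\pm(\Omega-v)$, where $v$ is a vertex. Three rows and three columns therefore suffice. The hexagon has $3n^2+3n+1$ points, which is more than $5N$ when $n\geq10$. For such $n$ we have $\QC(\Omega)=6$.

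On the other hand, the $n+1$ differences with $z_1+z_2=-n$ occur only in row $0$. Thus $\QC_1(\Omega)\geq n+1$.

\subsection{Tetrahedra}
Let $\Omega=\{x\in\Z_{\geq0}^3:x_1+x_2+x_3\leq n\}$. The function $x_1+x_2$ is largest at the points $(i,n-i,0)$ and smallest at the points $(0,0,j)$, where $0\leq i,j\leq n$. Each difference $(i,n-i,-j)$ therefore occurs exactly once in $A$. So $A$ contains a completely unstructured $(n+1)\times(n+1)$ submatrix, and $\QC(\Omega)\geq n+1$.

\section{Toeplitz recovery on convex planar domains}\label{sec:plane}
Let $\Omega$ be the set of integer points in a bounded convex subset of $\R^2$, and let $P$ be its convex hull. Then $\Omega=P\cap\Z^2$. We assume that $P$ is two-dimensional, since otherwise $A$ is an ordinary Toeplitz matrix.

Point sources are no longer adequate. For a disk of radius $R$ centered at the origin, $P$ has $\Theta(R^{2/3})$ vertices~\cite{BL98}. For each vertex $v$, the value $t(2v)$ occurs only in row $v$ and column $-v$. One would thus need a separate point source for every vertex.

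\subsection{Centrally symmetric domains}
We first rescale $A$ until it is close to a sparse matrix whose graph is planar. We then use Gluck's theorem~\cite{Gluck} in the following form: the vertices of any planar graph can be placed at points $p_x\in\R^3$ so that the only edge weights $B_{xy}=B_{yx}$ with $\sum_yB_{xy}(p_y-p_x)=0$ for all $x$ are zero. Gross and Sullivant~\cite[proof of Cor.~3.11]{GS} use this fact in the same way for sparse symmetric matrices.

\begin{theorem}
If $\Omega=c-\Omega$ for some $c\in\Z^2$, then $\QC(\Omega)=\QC_1(\Omega)\leq4$. Equality holds if $P$ has an interior integer point.
\end{theorem}
\begin{proof}
Permuting the columns by $y\mapsto c-y$ turns $A$ into a symmetric matrix $H_{xy}=h(x+y)$. It suffices to recover $H$, and the transpose adds nothing.

Let $\psi:\Omega\to\R$ be a small generic perturbation of $\|x\|^2$. Its lower convex envelope $\hat\psi$ is piecewise linear on a triangulation of $P$ whose vertex set is $\Omega$. We have
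\[
\psi(x)+\psi(y)-2\hat\psi\big((x+y)/2\big)\geq0,\qquad x,y\in\Omega,
\]
with equality exactly when $x=y$ or $xy$ is an edge. Every triangle has area $1/2$ by Pick's theorem. Hence, for $z\in\Omega+\Omega$, the barycentric coordinates of $z/2$ are multiples of $1/2$. So $z/2$ is either a vertex or the midpoint of a unique edge.

Write $h(z)=\varepsilon^{-2\hat\psi(z/2)}\hat h(z)$ and $S=\operatorname{diag}(\varepsilon^{\psi(x)})$. For fixed $\hat h$, the matrix $SHS$ tends, as $\varepsilon\to0$, to a symmetric matrix $B$ supported on the diagonal and the edges. Every value of $\hat h$ is an entry of $B$. Let $X$ be the $N\times4$ matrix with rows $(1,p_x^\top)$. If $BX=0$, then $\sum_yB_{xy}(p_y-p_x)=0$ for all $x$. The off-diagonal entries then vanish by Gluck's theorem, and the diagonal entries vanish because the row sums do. Thus $\hat h\mapsto BX$ is injective, and so is $\hat h\mapsto SHSX$ for small $\varepsilon$. The four columns of $SX$ are the required queries.

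For the lower bound, let $b$ be the number of integer points on the boundary of $P$. The triangulation has $3N-b-3$ edges, so $h$ has $4N-b-3$ values. For any $N\times3$ matrix $X$ of rank $3$, the symmetry of $X^\top HX$ confines $HX$ to a space of dimension $3N-3$. This is too small when $b<N$.
\end{proof}

\subsection{General convex domains}
Without symmetry, we need the transpose and a different argument. Choose linear coordinates $(\xi,\eta)$ in which no edge of $P$ is vertical. After translating $\Omega$ and adjusting the coordinates, we may assume that the leftmost vertex is $v=(0,0)$ and the rightmost is $w=(1,0)$. List the vertices of the lower boundary from left to right as $x_1,x_2,\dots$, and those of the upper boundary as $y_1,y_2,\dots$. Both lists begin at $v$ and end at $w$. Set
\[
g^-=\sum_i i\,e_{x_i},\qquad g^+=\sum_j j\,e_{y_j}.
\]

\begin{theorem}\label{thm:eight}
A Toeplitz matrix $A$ on $\Omega$ is determined by the products of $A$ and $A^\top$ with $e_v$, $e_w$, $g^-$, and $g^+$. Therefore, $\QC(\Omega)\leq8$.
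\end{theorem}

The point sources reveal $t$ on the middle region
\[
M=P\cup(P-w)\cup(-P)\cup(w-P).
\]
We recover the rest of $t$ by working outward from $M$ along vertical strips. This uses mixed subdivisions in the spirit of Canny and Emiris~\cite{CE}. The next lemma keeps the parts above and below $M$ from interfering with each other. We write $\mathbf j=(0,1)$.

\begin{lemma}\label{lem:M}
Let $x,y\in P$.
\begin{enumerate}
\item[(a)] If $x$ is on the lower boundary or $y$ is on the upper boundary, and $\eta(x-y)\geq0$, then $x-y\in M$.
\item[(b)] If $\delta\geq0$ and $z=x-y+\delta\mathbf j$ satisfies $\eta(z)<0$ and $z\notin M$, then $x+\delta\mathbf j\in P$ and $y-\delta\mathbf j\in P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the upper boundary be the graph of the concave function $\varphi$, so that $\varphi(0)=\varphi(1)=0$. Suppose that $y=(s,\varphi(s))$, and let $c=\xi(x-y)$. Then $\eta(x-y)\leq\varphi(s+c)-\varphi(s)$. By concavity, this is at most $\varphi(c)$ if $c\geq0$, and at most $\varphi(1+c)$ if $c<0$. Since $P$ contains the segment $[v,w]$, the condition $\eta(x-y)\geq0$ puts $x-y$ in $P$ or in $P-w$.

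Reflecting in the $\xi$-axis gives the same conclusion when $y$ is on the lower boundary and $\eta(x-y)\leq0$. Since $M=-M$, we may also exchange $x$ and $y$. This proves (a), as well as its mirror image: $x-y\in M$ if $\eta(x-y)\leq0$ and either $x$ is on the upper boundary or $y$ is on the lower boundary.

For (b), suppose that $x+\delta\mathbf j\notin P$. Let $\hat x$ be the point of the upper boundary above $x$. Then $\hat x-y$ lies directly below $z$, so it belongs to $M$ by the mirror image of (a). Each of the four convex pieces of $M$ contains its own projection onto the $\xi$-axis. Hence $z\in M$, a contradiction. If $y-\delta\mathbf j\notin P$, we argue in the same way with the point of the lower boundary below $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eight}]
Suppose that all eight products vanish. Then $t=0$ on $M$, which contains every point of $D=P-P$ with $\eta=0$. It suffices to show that $t(z)=0$ when $\eta(z)<0$. Applying this to $A^\top$, whose kernel is $t(-z)$, then finishes the proof.

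Let $E_1,E_2,\dots$ be the edges of the lower boundary of $D$, from left to right. Let $X_k$ and $Y_k$ be the faces of the lower and upper boundary of $P$ that have a supporting line parallel to $E_k$. Each is an edge or a vertex. For $x,y\in P$, we have $x-y\in E_k$ if and only if $x\in X_k$ and $y\in Y_k$. As $k$ increases, $X_k$ moves to the right and $Y_k$ moves to the left.

For $z\in D\setminus M$, let $\operatorname{ht}(z)$ be its vertical distance from the lower boundary of $D$. Let $k(z)$ be the index of the edge below it, where an edge includes its left endpoint but not its right endpoint. Suppose that $t(z)\neq0$ for some $z$ with $\eta(z)<0$. Among these points, first maximize $\delta=\operatorname{ht}(z)$, then minimize $k=k(z)$, and then maximize $|t(z)|$.

Write $X_k=[x,x']$ and $Y_k=[y',y]$, with the left endpoints listed first. The edge $E_k$ runs from $x-y$ through $x'-y$ to $x'-y'$. There are two cases.

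\textbf{Case 1: $z=\bar x-y+\delta\mathbf j$ with $\bar x\in[x,x')$.} By Lemma~\ref{lem:M}(b), the integer point $z+y=\bar x+\delta\mathbf j$ lies in $\Omega$. The corresponding entry of $Ag^+$ gives
\begin{equation}\label{eq:row}
\sum_j j\,t(z_j)=0,\qquad z_j=\bar x-y_j+\delta\mathbf j.
\end{equation}
Suppose that $t(z_j)\neq0$. Then $z_j\notin M$, so $\eta(z_j)<0$ by Lemma~\ref{lem:M}(a). Since $\bar x-y_j\in D$, we have $\operatorname{ht}(z_j)\geq\delta$. By the choice of $z$, equality holds and $l=k(z_j)\geq k$. Thus $\bar x-y_j\in E_l$, which means that $\bar x\in X_l$ and $y_j\in Y_l$. As $\bar x$ is strictly to the left of $x'$, this forces $l=k$. Hence $y_j\in\{y,y'\}$ and $|t(z_j)|\leq|t(z)|$.

The term of $y$ in~\eqref{eq:row} is a positive multiple of $t(z)$. The only other term that can be nonzero is that of $y'$, if $y'\neq y$, and it has a smaller coefficient. So~\eqref{eq:row} is impossible.

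\textbf{Case 2: $z=x'-\bar y+\delta\mathbf j$ with $\bar y\in(y',y]$.} Now $x'-z=\bar y-\delta\mathbf j$ lies in $\Omega$. The corresponding entry of $A^\top g^-$ gives $\sum_i i\,t(x_i-\bar y+\delta\mathbf j)=0$. As before, a nonzero term has $x_i\in X_l$ and $\bar y\in Y_l$ for some $l\geq k$. Since $\bar y$ is strictly to the right of $y'$, we have $l=k$. Only the terms of $x'$ and $x$ remain, and that of $x'$ is strictly larger in absolute value if $x\neq x'$. This is again a contradiction.
\end{proof}

If the kernel is even, then $A=A^\top$, and four queries suffice on every convex planar domain.

\section{Toeplitz recovery on polytopes}\label{sec:poly}
Let $P\subset\R^d$ be a $d$-dimensional polytope with integer vertices, and let $\Omega=\Omega_n=nP\cap\Z^d$. Put $Q=-P$ and $D=P+Q$. From now on, we index columns by $y\in-\Omega$, so that the entries of $A$ are $t(x+y)$. Constants in $\lesssim$, $\asymp$, and $\mathcal O(\cdot)$ depend only on $P$.

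\subsection{Two exponents}
Each nonempty face $H$ of $D$ is a sum $F(H)+G(H)$, where $F(H)$ and $G(H)$ are the faces of $P$ and $Q$ that maximize any linear function exposing $H$. We call $F(H)$ and $-G(H)$ opposite faces of $P$. Set
\[
\rho(H)=\dim H-\dim F(H),\qquad \kappa(H)=\dim H-\dim G(H).
\]
The values of $t$ on $nH$ occur only in the rows $nF(H)$ and the columns $nG(H)$. There are about $n^{\rho(H)}$ of them per row and $n^{\kappa(H)}$ per column.

With the transpose, we can use whichever side is cheaper. However, one face may favor the rows while a face containing it favors the columns. The hardest values of $t$ then lie at an intermediate distance from the smaller face. This leads to the exponents
\begin{align*}
\alpha(P)&=\max_{H\subseteq H'}\ \max_{0\leq\theta\leq1}\ \min\big\{\theta\rho(H)+(1-\theta)\rho(H'),\ \theta\kappa(H)+(1-\theta)\kappa(H')\big\},\\
\beta(P)&=\max_H\rho(H),
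\end{align*}
where $H$ and $H'$ range over the proper nonempty faces of $D$. Averaging over longer chains of faces would not change $\alpha(P)$, because the minimum of the two coordinates attains its maximum over a convex polygon on the boundary.

\begin{theorem}\label{thm:poly}
Let $\alpha=\alpha(P)$ and $\beta=\beta(P)$. For all large $n$,
\[
n^{\alpha}\lesssim\QC(\Omega_n)\lesssim n^{\alpha}(\log n)^d,\qquad
n^{\beta}\lesssim\QC_1(\Omega_n)\lesssim n^{\beta}(\log n)^d.
\]
Moreover, $\QC(\Omega_n)=\mathcal O(1)$ if $\alpha=0$, and $\QC_1(\Omega_n)=\mathcal O(1)$ if $\beta=0$.
\end{theorem}

We prove the theorem in Sections~\ref{sec:flag}--\ref{sec:bounded}. The proof cuts $nD$ into dyadic boxes adapted to its faces, much as in the cap coverings of convex geometry~\cite{BL88}.

\subsection{Coordinates adapted to a flag}\label{sec:flag}
Fix a flag of faces $H_0\subset\dots\subset H_d=D$ with $\dim H_i=i$. Write $F_i=F(H_i)$ and $G_i=G(H_i)$, and let $\lin F$ be the linear space parallel to a face $F$. Any two chains of subspaces admit a common basis. We can thus choose a basis $v_1,\dots,v_d$ of integer vectors such that every $\lin F_i$ and every $\lin G_i$ is spanned by some of them. Since $\lin H_i=\lin F_i+\lin G_i$, we can number them so that $v_1,\dots,v_i$ span $\lin H_i$. Define
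\[
\sigma_k=\min\{i:v_k\in\lin F_i\},\qquad\tau_k=\min\{i:v_k\in\lin G_i\}.
\]
Then $\min(\sigma_k,\tau_k)=k$. Exactly $\rho(H_i)$ indices $k$ satisfy $k\leq i<\sigma_k$, and similarly for $\kappa$ and $\tau_k$. Hence, for positive numbers $r_1,\dots,r_d$,
\begin{equation}\label{eq:loads}
\begin{aligned}
N_\rho(r)&:=\prod_{k=1}^d\frac{r_k}{r_{\sigma_k}}=\prod_{i=1}^{d-1}\Big(\frac{r_i}{r_{i+1}}\Big)^{\rho(H_i)},\\
N_\kappa(r)&:=\prod_{k=1}^d\frac{r_k}{r_{\tau_k}}=\prod_{i=1}^{d-1}\Big(\frac{r_i}{r_{i+1}}\Big)^{\kappa(H_i)}.
\end{aligned}
\end{equation}

For every proper nonempty face $H$ of $D$, in the flag or not, fix an integer vector $u_H$ that exposes it. Define the slacks
\[
a_H(x)=\max_{x'\in nP}u_H^\top(x'-x),\qquad b_H(y)=\max_{y'\in nQ}u_H^\top(y'-y).
\]
They are integers at integer points, and $a_H(x)+b_H(y)$ depends only on $x+y$. Every facet normal of $P$ is a facet normal of $D$. So $x\in nP$ if and only if $a_H(x)\geq0$ for all $H$, and likewise for $nQ$. Let
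\[
\sigma(H)=\min\{i:F_i\not\subseteq F(H)\},\qquad\tau(H)=\min\{i:G_i\not\subseteq G(H)\}.
\]

We use three facts, each of which has a counterpart for $Q$, $b_H$, and $\tau$.
\begin{enumerate}
\item[(F1)] If $\sigma_k<\sigma(H)$, then $u_H^\top v_k=0$. This holds because $v_k\in\lin F(H)$.
\item[(F2)] Let $j=\sigma_k$, and let $x^{(k)}$ be the coefficient of $v_k$ in $x-nF_0$, where $F_0$ is a vertex. Then $\sigma(H_{j-1})=j$, and $|x^{(k)}|\lesssim a_{H_{j-1}}(x)$ on $nP$. The first claim holds because $F_j\neq F_{j-1}$. For the second, it suffices to check the vertices: $x^{(k)}$ vanishes on $nF_{j-1}$, and $a_{H_{j-1}}\geq n$ at all other vertices.
\item[(F3)] For each nonempty face $H$ of $D$, fix points $p_H$ and $q_H$ in the relative interiors of $F(H)$ and $G(H)$. Given $n=s_0\geq\dots\geq s_d\geq s_{d+1}=0$, put
\begin{equation}\label{eq:star}
x^*=\sum_{i=0}^d(s_i-s_{i+1})p_{H_i},\qquad y^*=\sum_{i=0}^d(s_i-s_{i+1})q_{H_i}.
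\end{equation}
Then $a_H(x^*)\asymp s_{\sigma(H)}$. This holds because $p_{H_i}\in F(H)$ exactly when $i<\sigma(H)$.
\end{enumerate}

\subsection{The lower bounds}
Let $\theta_0,\dots,\theta_{d-1}\geq0$ sum to $1$, and let $K$ be a large constant. For $n\geq K$, define $s_0=n$ and $s_i/s_{i+1}=(n/K)^{\theta_i}$, so that $s_d=K$. Choose integer points $x^\circ$ and $y^\circ$ within $\mathcal O(1)$ of the points in~\eqref{eq:star}. For a small constant $\varepsilon>0$, let
\[
S=\Big\{x^\circ+y^\circ+\sum_km_kv_k:\ m_k\in\Z,\ |m_k|\leq\varepsilon s_k\Big\}.
\]

We first check that $S\subseteq\Omega-\Omega$. Add $m_kv_k$ to $x^\circ$ if $\sigma_k=k$, and to $y^\circ$ otherwise, in which case $\tau_k=k$. By (F1), the resulting point $x$ has $a_H(x)=a_H(x^*)+\mathcal O(1+\varepsilon s_{\sigma(H)})$. By (F3), this is nonnegative if $\varepsilon$ is small and $K$ is large. The same holds for $y$. Also, $|S|\gtrsim\prod_ks_k$.

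Now let $x\in\Omega$ and $y\in-\Omega$ be any points with $x+y\in S$. For $H=H_{j-1}$, both $\sigma(H)$ and $\tau(H)$ are at least $j$, and $u_H$ is orthogonal to $v_1,\dots,v_{j-1}$. So (F3) gives $a_H(x)+b_H(y)\lesssim s_j$. By (F2), we have $|x^{(k)}|\lesssim s_{\sigma_k}$ and $|y^{(k)}|\lesssim s_{\tau_k}$. The sets in Lemma~\ref{lem:count} therefore satisfy $|I|\lesssim\prod_ks_{\sigma_k}$ and $|J|\lesssim\prod_ks_{\tau_k}$, and we obtain
\[
\QC(\Omega)\gtrsim\min\{N_\rho(s),N_\kappa(s)\},\qquad\QC_1(\Omega)\gtrsim N_\rho(s).
\]
By~\eqref{eq:loads} and $\rho(H_0)=\kappa(H_0)=0$, we have $N_\rho(s)=(n/K)^{\sum\theta_i\rho(H_i)}$ and $N_\kappa(s)=(n/K)^{\sum\theta_i\kappa(H_i)}$. Optimizing over the flag and the weights gives both lower bounds.

\subsection{Recovery with point sources}\label{sec:sources}
Let $r_0$ be the least power of two that is at least $n+1$. A \emph{scale} is a sequence $r=(r_1,\dots,r_d)$ of powers of two with $r_0\geq r_1\geq\dots\geq r_d\geq1$.

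We need the proximity theorem of Cook, Gerards, Schrijver, and Tardos~\cite{CGST}, applied with the zero objective function. It says that for each integer matrix $U$ there is a constant $C$ with the following property: if a polyhedron $\{x:Ux\leq b\}$ contains an integer point, then each of its points is within distance $C$ of an integer point in it.

\begin{lemma}\label{lem:sources}
For each flag and scale $r$, there are sets $Y_r\subseteq-\Omega$ and $X_r\subseteq\Omega$ such that $|Y_r|\lesssim N_\rho(r)$, $|X_r|\lesssim N_\kappa(r)$, and the following holds. For every $z\in\Omega-\Omega$, there are a flag and a scale $r$ for which $z=x+y$ with $x\in\Omega$, $y\in Y_r$, and
\begin{equation}\label{eq:central}
1+a_H(x)\asymp r_{\sigma(H)},\qquad1+b_H(y)\asymp r_{\tau(H)}\qquad\text{for all }H.
\end{equation}
For the same flag and scale, there is also a decomposition satisfying~\eqref{eq:central} with $x\in X_r$ and $y\in-\Omega$.
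\end{lemma}
\begin{proof}
The point $p_H+q_H$ lies in the relative interior of $H$, so these points define a barycentric subdivision of $D$. Hence $z=x^*+y^*$ as in~\eqref{eq:star}, for some flag and some $s$. Let $r_i$ be the least power of two that is at least $1+s_i$.

The polytope $\{x:x\in nP,\ z-x\in nQ\}$ contains $x^*$ and an integer point, and its constraint matrix does not depend on $n$ or $z$. It therefore contains an integer point $x^\circ$ within $\mathcal O(1)$ of $x^*$. Put $y^\circ=z-x^\circ$. The slacks of $x^\circ$ and $y^\circ$ are nonnegative, so (F3) shows that these points satisfy~\eqref{eq:central}. Let $C_0$ be a constant that works here for all $n$ and $z$.

Call $y\in-\Omega$ \emph{$r$-central} if $C_0^{-1}\leq(1+b_H(y))/r_{\tau(H)}\leq C_0$ for all $H$. For a small constant $\varepsilon>0$, let
\[
B_r=\Big\{\sum_kw_kv_k:\ |w_k|\leq\varepsilon\min(r_{\sigma_k},r_{\tau_k})\Big\}.
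\]
Take $Y_r$ to be a maximal set of $r$-central points, no two of which differ by an element of $B_r$. By (F2), these points satisfy $|y^{(k)}|\lesssim r_{\tau_k}$. The boxes $y+\frac12B_r$ with $y\in Y_r$ are disjoint, so comparing volumes gives
\[
|Y_r|\lesssim\prod_k\frac{r_{\tau_k}}{\min(r_{\sigma_k},r_{\tau_k})}=\prod_k\frac{r_k}{r_{\sigma_k}}=N_\rho(r).
\]

By maximality, some $y\in Y_r$ has $w=y^\circ-y\in B_r$. Put $x=x^\circ+w$. By (F1), we have $|u_H^\top w|\lesssim\varepsilon r_{\sigma(H)}$, which is at most $\frac12(1+a_H(x^\circ))$ for small $\varepsilon$. Thus $1+a_H(x)$ is within a factor of two of $1+a_H(x^\circ)$. In particular, it is a positive integer, so $x\in\Omega$. This proves~\eqref{eq:central}. To construct $X_r$, exchange the roles of $P$ and $Q$.
\end{proof}

The recovery algorithm is now immediate. For every flag and scale, read either the columns in $Y_r$ or the rows in $X_r$, whichever are fewer. Every value of $t$ appears in the output, and so
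\begin{equation}\label{eq:sum}
\QC(\Omega)\lesssim\sum_{\text{flags}}\sum_r\min\{N_\rho(r),N_\kappa(r)\},\qquad
\QC_1(\Omega)\lesssim\sum_{\text{flags}}\sum_rN_\rho(r).
\end{equation}
Write $r_i/r_{i+1}=r_0^{\theta_i}$ for $1\leq i<d$. These weights sum to at most $1$, and we assign the remainder to $H_0$. Then~\eqref{eq:loads} bounds the terms in~\eqref{eq:sum} by $r_0^\alpha$ and $r_0^\beta$, respectively. There are $\mathcal O((\log n)^d)$ scales, which proves the two upper bounds.

\subsection{Recovery with a bounded number of queries}\label{sec:bounded}
To remove the logarithms when the exponent is zero, we superpose the point sources of all scales. We weight them so that each output entry is dominated by only a few of them.

If $\beta=0$, then $\rho$ vanishes on every flag. If $\alpha=0$, then on each flag at least one of $\rho$ and $\kappa$ vanishes identically, as one sees by taking $\theta=1/2$. We assign a bounded number of products with $A$ to each flag on which $\rho$ vanishes. The remaining flags are treated symmetrically with $A^\top$.

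Fix a flag on which $\rho$ vanishes. Then $\sigma_k=k$ for all $k$, and $|Y_r|=\mathcal O(1)$. Let $T=\{\tau_1,\dots,\tau_d\}$, which is the set of $j$ with $G_j\neq G_{j-1}$. Every $\tau(H)$ belongs to $T\cup\{0\}$, and $\min(r_{\sigma_k},r_{\tau_k})=r_{\tau_k}$. We may therefore choose $Y_r$ to depend only on $(r_j)_{j\in T}$. Let $Y=\bigcup_rY_r$.

Set $\lambda_H$ equal to $0$, $1/2$, or $1$ according to whether $\sigma(H)$ is less than, equal to, or greater than $\tau(H)$. Define
\begin{equation}\label{eq:omega}
\omega(x,y)=\prod_H\frac{(1+a_H(x))^{1-\lambda_H}\,(1+b_H(y))^{\lambda_H}}{1+a_H(x)+b_H(y)}=\frac{f(x)\,g(y)}{\Gamma(x+y)},
\end{equation}
where $f$, $g$, and $\Gamma$ collect the three kinds of terms. The function $\Gamma$ does not depend on the flag.

\begin{lemma}\label{lem:few}
There is a constant $m$ such that, if $x\in\Omega$ and $y\in Y_r$ satisfy~\eqref{eq:central}, then at most $m$ points $y'\in Y$ have $\omega(x,y')\geq\omega(x,y)$.
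\end{lemma}
\begin{proof}
Every factor in~\eqref{eq:omega} is at most $1$, and~\eqref{eq:central} gives $\omega(x,y)\gtrsim1$. If $y'\in Y_{r'}$ and $\omega(x,y')\geq\omega(x,y)$, then every factor of $\omega(x,y')$ is $\gtrsim1$. Take $j\in T$ and $H=H_{j-1}$. By (F2), we have $\sigma(H)=\tau(H)=j$, so $\lambda_H=1/2$. The corresponding factor forces $1+b_H(y')\asymp1+a_H(x)$, that is, $r_j'\asymp r_j$. This leaves $\mathcal O(1)$ choices for $(r'_j)_{j\in T}$, and each choice contributes $\mathcal O(1)$ points.
\end{proof}

Give the points $y\in Y$ distinct real labels $\nu(y)$. For a large exponent $L$, common to all flags, multiply $A$ by the $m$ vectors
\[
\sum_{y\in Y}\nu(y)^i\,g(y)^L\,e_y,\qquad0\leq i<m.
\]
Suppose that the outputs vanish for all flags, and put $\hat t=\Gamma^Lt$. Taking linear combinations of the outputs in row $x$ and multiplying by $f(x)^L$, we find that
\[
\sum_{y'\in Y}\pi(\nu(y'))\,\omega(x,y')^L\,\hat t(x+y')=0
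\]
for every polynomial $\pi$ of degree less than $m$.

Given $z\in\Omega-\Omega$, take the flag and the decomposition $z=x+y$ from Lemma~\ref{lem:sources}. By symmetry, we may assume that $\rho$ vanishes on this flag. Choose $\pi$ to equal $1$ at $\nu(y)$ and to vanish at the labels of the other points counted in Lemma~\ref{lem:few}. Then
\[
|\hat t(z)|\leq\|\hat t\|_\infty\sum_{y':\ \omega(x,y')<\omega(x,y)}|\pi(\nu(y'))|\left(\frac{\omega(x,y')}{\omega(x,y)}\right)^L.
\]
The sum tends to zero as $L\to\infty$, and there are finitely many $z$. For large $L$, which may depend on $n$, we obtain $\|\hat t\|_\infty\leq\frac12\|\hat t\|_\infty$. Hence $t=0$. This completes the proof of Theorem~\ref{thm:poly}.\qed

\subsection{When is the transpose needed?}
Recall that the normal fan of $P$ partitions the linear functions according to the face on which they are maximal.

\begin{corollary}
The sequence $\QC_1(\Omega_n)$ is bounded if and only if $P$ and $-P$ have the same normal fan. Otherwise, $\QC_1(\Omega_n)\gtrsim n$.
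\end{corollary}
\begin{proof}
If the fans agree, then $D$ has the same fan as $P$, and $\beta=0$. Conversely, let $\beta=0$. Then any linear function that exposes a vertex of $P$ also exposes a vertex of $Q$. The open normal cone of each vertex of $P$ is connected, so it lies in the normal cone of a single vertex of $Q$. Since $Q=-P$, the reverse holds too, and the fans agree. Finally, $\beta$ is an integer.
\end{proof}

For a polygon, the condition is that every side has a parallel opposite side. For a simplex, opposite faces $F$ and $F'$ are disjoint, and they give $\kappa=\dim F$ and $\rho=\dim F'$. Both numbers are nondecreasing along a chain of proper faces, and every pair with $\rho+\kappa\leq d-1$ occurs. Thus $\alpha=\lfloor(d-1)/2\rfloor$ and $\beta=d-1$.

\subsection{Polytopes in three dimensions}
When $d=3$, we can determine the order of $\QC(\Omega_n)$ exactly.

\begin{corollary}
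Let $P\subset\R^3$.
\begin{enumerate}
\item[(a)] If two nonparallel edges of $P$ are opposite, then $\QC(\Omega_n)=\Theta(n)$.
\item[(b)] Otherwise, if some facet is opposite to an edge and does not have two sides parallel to that edge, then $\QC(\Omega_n)=\Theta(\sqrt n)$.
\item[(c)] In all other cases, $\QC(\Omega_n)=\Theta(1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Call $(\rho(H),\kappa(H))$ the type of $H$. An edge of $D$ has type $(0,0)$, $(1,0)$, or $(0,1)$. A facet has type $(1,1)$ if it is a sum of two nonparallel edges, and otherwise one of its two entries is zero. If a facet has type $(0,2)$, then $G(H)$ is a point, so none of its edges has type $(1,0)$. Up to exchanging $\rho$ and $\kappa$, there are thus only two kinds of flags on which neither function vanishes identically:
\begin{enumerate}
\item[(i)] the facet has type $(1,1)$;
\item[(ii)] the facet has type $(0,1)$ and the edge has type $(1,0)$.
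\end{enumerate}
In (ii), $F_2$ is a facet and $G_2$ is an edge parallel to it. The polygon $F_2+G_2$ has a side of type $(1,0)$ exactly when $F_2$ does not have two sides parallel to $G_2$. Hence $\alpha$ equals $1$, $1/2$, and $0$ in cases (a), (b), and (c), respectively. Theorem~\ref{thm:poly} gives (c) and the lower bounds.

For the remaining upper bounds, we use~\eqref{eq:sum} with $r_0=2^\ell$. A flag on which $\rho$ or $\kappa$ vanishes contributes $\mathcal O(\ell^3)$. For a flag of kind (i), a scale costs $\mathcal O(2^j)$, where $2^j=r_2/r_3$. There are $\mathcal O((\ell-j+1)^2)$ scales with a given $j$, so the sum is $\mathcal O(2^\ell)$. For a flag of kind (ii), a scale costs $\mathcal O(2^j)$, where $2^j=\min(r_1/r_2,r_2/r_3)$ and $j\leq\ell/2$. There are $\mathcal O((\ell-2j+1)^2)$ such scales, so the sum is $\mathcal O(2^{\ell/2})$.
\end{proof}

The tetrahedron falls under (a), while the cube, the octahedron, and the triangular prism fall under (c). The square pyramid falls under (b), because each triangular facet is opposite to an edge of the base. Its exponent $1/2$ cannot be seen on any single face of $D$. It comes from the part of a triangular facet within distance $\sqrt n$ of the apex. These $\Theta(n)$ rows, together with the $\Theta(n)$ columns on the opposite edge, contain $\Theta(n^{3/2})$ values of $t$ that occur in only $\mathcal O(n)$ rows and columns altogether.

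\section{Conclusion}
The cost of recovering a convolution operator is determined by the boundary of the domain on which it is observed. It is at most eight on convex planar domains, and on polytopes it is governed by the exponents $\alpha(P)$ and $\beta(P)$.

Several questions remain. The worst case in the plane lies between six and eight, and we conjecture that it is six. When the exponent is positive, we have removed the logarithms in Theorem~\ref{thm:poly} only for $\QC$ with $d=3$, and we do not know whether they are ever necessary. We also do not know whether the query complexity of a ball is bounded when $d\geq3$. Finally, the point sources of Section~\ref{sec:sources} read each value of $t$ directly and so do not amplify noise, but we have not bounded the condition numbers of the other schemes. It would be useful to know how many queries a well-conditioned method needs on a disk.

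\end{document}
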